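# The Complexity of Global Convex Minimization over Non-convex Schatten Quasi-norm Balls and Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a convex loss over the Schatten-$p$ quasi-norm ball with $0<p<1$, and more generally under any constraint that bounds the singular values from above. We propose a deterministic algorithm whose number of gradient evaluations does not depend on the size of the matrix, and we prove matching lower bounds for all randomized algorithms. For a $G$-Lipschitz loss and small $\epsilon$, the optimal number of evaluations is $\exp(\Theta(G^2\rho^2/\epsilon^2))$, where $\rho$ is the supremum of $\sum_j\sqrt j\,\sigma_j(X)$ over the feasible set. This holds with absolute constants whenever $\rho$ is finite. We also determine the complexity for rank constraints and for every $0<p<1$. It has a phase transition at $p=2/3$. Under the randomized exponential time hypothesis, the same exponents are optimal for explicitly given losses.

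## 1. Introduction

Low-rank models are often fitted by bounding the $\ell_p$ quasi-norm of the singular values, which for $0<p<1$ follows the rank more closely than the nuclear norm does. For a convex loss $\psi$, the resulting problem is

$$
\min_{X\in\mathbb R^{n\times n}}\ \psi(X)\qquad\text{s.t.}\quad \|X\|_p^p:=\sum_j\sigma_j(X)^p\le R^p. \tag{1}
$$

Projecting onto this Schatten-$p$ ball amounts to projecting the singular values onto an $\ell_p$ ball, and that subproblem has received much attention. Yang et al. solved it through a sequence of weighted $\ell_1$ ball projections [2], and Won et al. studied its Lagrangian dual [4]. An, Wang, Niu and Zhang [1] tightened the subproblems of [2] with a surrogate due to Lu [3], which replaces $t^p$ by a linear function near zero only. Their motivation is to minimize a general loss under the quasi-norm constraint, in order to obtain sparse or low-rank models. We ask what it costs to solve the low-rank version of that problem *globally*.

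Existing guarantees are of three kinds.

The first kind is local or needs a well-conditioned loss. A hybrid first-order method reaches stationary points on the $\ell_p$ ball [5]. Bahmani and Raj analyzed projected gradient descent under a restricted isometry condition [6]. Zhu et al. excluded spurious local minima for well-conditioned low-rank problems [7].

The second kind relaxes the constraint. Greedy and Frank–Wolfe methods return a matrix whose rank grows like $1/\epsilon$ [8, 9]. Lin et al. study the computational limits of such trade-offs for sparse vectors [10].

The third kind treats special objectives, such as entrywise low-rank approximation [11] or linear functions of product states [12].

For a general convex loss one can search a net of the feasible set, but a net of the rank-one matrices already has size exponential in $n$. Oracle lower bounds are known for convex Schatten balls [13] and for mixed-integer convex problems [14]. We know of no earlier dimension-free guarantee for (1) with a general convex loss.

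In this paper, we show that the cost of global minimization is governed by the quantity

$$
\rho(X):=\sum_{j\ge1}\sqrt j\,\sigma_j(X),\qquad \rho(\mathcal K):=\sup_{X\in\mathcal K}\rho(X).
$$

Let $\mathcal N$ be the optimal number of gradient evaluations needed to reach accuracy $\epsilon$, in the worst case over all dimensions. Let $G$ and $L$ be the Lipschitz constants of the loss and of its gradient, and put $\kappa=\min\{LR^2/\epsilon,(GR/\epsilon)^2\}$. For small $\epsilon$, Theorem 3 gives the following orders.

| Constraint | $\ln\mathcal N$ |
|---|---|
| Any spectral constraint $\mathcal K$ with $\rho(\mathcal K)<\infty$ | $(G\rho(\mathcal K)/\epsilon)^2$ |
| $\Vert X\Vert_p\le R$, $\ 0<p\le2/3$ | $(GR/\epsilon)^2$ |
| $\Vert X\Vert_p\le R$, $\ 2/3<p<1$ | $(GR/\epsilon)^2\,\kappa^{(3p-2)/(2-p)}$ |
| $\operatorname{rank}X\le r$, $\ \Vert X\Vert_F\le R$ | $(rGR/\epsilon)^2$ |

The upper bounds come from one deterministic algorithm. It keeps the constraint exactly, and its work is polynomial in $n$ for each fixed accuracy. The lower bounds allow randomization and unlimited computation between gradient evaluations, so they persist when exact projections are free. They also show that the rank and radius achieved by nuclear norm relaxation are optimal up to absolute factors among methods of polynomial oracle complexity (Corollary 1).

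We use the following notation. Bold lowercase letters are vectors, and $[r]=\{1,\dots,r\}$. Singular values are listed in non-increasing order and padded with zeros. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. A *contraction* is a matrix of operator norm at most one. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\boldsymbol e\|_Q^2=\boldsymbol e^\top Q\boldsymbol e$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

Section 2 describes the model and the algorithm. Section 3 proves its global convergence rate. Section 4 proves the lower bounds and the main theorem, and Section 5 concludes.

## 2. Minimization under a spectral constraint

A *spectral constraint* is a nonempty family $\mathcal K$ of real square matrices, of all sizes, such that

$$
Z\in\mathcal K\ \text{ and }\ \sigma_j(X)\le\sigma_j(Z)\text{ for all }j\quad\Longrightarrow\quad X\in\mathcal K.
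$$

Our two main examples are

$$
\mathcal B_p=\{X:\|X\|_p\le R\},\qquad \mathcal R_r=\{X:\operatorname{rank}X\le r,\ \|X\|_F\le R\}.
$$

We consider the problem

$$
\min_{X\in\mathbb R^{n\times n}}\ \psi(X)\qquad\text{s.t.}\quad X\in\mathcal K. \tag{P}
$$

The loss is convex and $G$-Lipschitz, and its gradient is $L$-Lipschitz, both in the Frobenius norm. The value $L=\infty$ means that no differentiability is assumed. An oracle call at any matrix $X$ returns $\psi(X)$ and a subgradient, chosen by a fixed rule.

For spectral constraints $\mathcal K\subseteq\mathcal K'$, consider randomized algorithms that return, with probability at least $2/3$, a matrix

$$
X\in\mathcal K'\quad\text{with}\quad\psi(X)\le\inf_{\mathcal K}\psi+\epsilon .
$$

Let $\mathcal N(\mathcal K,\mathcal K')$ be the least number of calls that suffices for every $n$ and every such loss. We write $\mathcal N(\mathcal K)$ when $\mathcal K'=\mathcal K$, and set

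$$
L_*=\min\{L,G^2/\epsilon\},\qquad \kappa=L_*R^2/\epsilon .
$$

We begin with two standard facts.

**Lemma 1.**

(i) *If $U$ and $V$ are contractions, then $\sigma_j(UXV^\top)\le\sigma_j(X)$ for all $j$.*

(ii) *Let $0<\eta\le1$. If a random matrix $Y$ satisfies $\mathbb EY=X$ and $\mathbb E\|Y-X\|_F^2\le\eta^2\epsilon/L_*$, then $\mathbb E\psi(Y)\le\psi(X)+\eta\epsilon$.*

*Proof.* For (i), see [15, Chapter 3]. For (ii), if $L_*=L$, take expectations in
$$\psi(Y)\le\psi(X)+\langle\nabla\psi(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2 .$$
Otherwise take expectations in $\psi(Y)\le\psi(X)+G\|Y-X\|_F$. ∎

For $p>2/3$ the quantity $\rho(\mathcal B_p)$ is infinite, because of the small singular values. In the spirit of [1], we therefore treat a neighborhood of zero separately. The next lemma does so by dependent rounding [16].

**Lemma 2.** *Let $0<p<1$ and $\kappa\ge1$. For every $X\in\mathcal B_p$ there is $Z\in\mathcal B_p$ with*

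$$
\psi(Z)\le\psi(X)+\epsilon/2,\qquad \rho(Z)^2\le5R^2\max\{1,\kappa^{(3p-2)/(2-p)}\}.
$$

*Proof.* Rescale so that $R=1$, and put $\tau=(4\kappa)^{-1/(2-p)}$. We keep the singular vectors of $X$ and change its singular values at random.

Suppose two values $a,b$ lie in $(0,\tau)$. Replace them by an endpoint of the segment $\{(a',b')\in[0,\tau]^2:a'+b'=a+b\}$, with probabilities that preserve the mean. The two endpoints are permutations of each other, so by concavity neither increases $a^p+b^p$. Repeat until at most one value lies in $(0,\tau)$.

The resulting matrix $Y$ lies in $\mathcal B_p$ and has mean $X$. Its rank is at most $\tau^{-p}+1\le5\kappa^{p/(2-p)}$. A value $\sigma<\tau$ ends in $[0,\tau]$, so its variance is at most $\tau\sigma\le\tau^{2-p}\sigma^p$. The other values do not move. Hence $\mathbb E\|Y-X\|_F^2\le\epsilon/(4L_*)$, and by Lemma 1(ii) some outcome $Z$ has $\psi(Z)\le\psi(X)+\epsilon/2$.

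Finally, $\sigma_j(Z)\le j^{-1/p}$ gives $\sqrt j\,\sigma_j(Z)\le j^{3/2-1/p}\sigma_j(Z)^p$. Summing over $j\le\operatorname{rank}Z$ gives $\rho(Z)^2\le\max\{1,(\operatorname{rank}Z)^{3-2/p}\}$. The claim follows because $3-2/p<1$. ∎

Our algorithm guesses coordinates of the optimal singular vectors, but only along directions in which the observed gradients have accumulated energy. For the $j$th singular vector, a direction is used once its energy is of order $j$. The following procedure finds these directions at all scales at once. A single layer of it is essentially the online principal component rule of Boutsidis et al. [17]. We stack the layers so that each unit of energy is charged to only one scale.

**Layer procedure.** The state is an orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus\cdots$, with orthogonal projections $P_l$, together with matrices $C_l\succeq0$ whose ranges lie in $E_l$. Initially $E_0=\mathbb R^n$ and every $C_l$ is zero. An input $D\in\mathbb R^{n\times n}$ with $\|D\|_F\le1$ is processed as follows.

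1. For every $l$, add $P_lDD^\top P_l$ to $C_l$.
2. While some $C_l$ has a unit eigenvector $\boldsymbol w$ with eigenvalue $\lambda\ge2^l$, subtract $\lambda\boldsymbol w\boldsymbol w^\top$ from $C_l$, move the direction $\boldsymbol w$ from $E_l$ to $E_{l+1}$, and *report* the pair $(\boldsymbol w,l+1)$.

Ties are broken by a fixed rule. The second entry of a report is called its *label*. After inputs $D_1,\dots,D_k$, let $\Pi_l^k$ be the projection onto $E_l\oplus E_{l+1}\oplus\cdots$, and define

$$
M_k=\sum_{i\le k}D_iD_i^\top,\qquad \beta_{jl}=(2^l/j)^{3/2},\qquad B_j^k=I+\sum_{l:\,2^l>j}\beta_{jl}\Pi_l^k .
$$

**Lemma 3.** *After $k$ inputs, the procedure has the following properties.*

(i) *For $l\ge1$, the vectors reported with label $l$ are orthonormal, and $\Pi_l^k$ is the projection onto their span.*

(ii) *The sum of $2^l$ over all reports $(\boldsymbol w,l)$ is at most $2k$.*

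(iii) *$M_k\preceq48\,jB_j^k$ for every $j\ge1$.*

*Proof.* (i) The move that reports $(\boldsymbol w,l)$ adds a new orthogonal direction to $E_l\oplus E_{l+1}\oplus\cdots$. It leaves the corresponding sums for all other labels unchanged.

(ii) An input adds $\sum_l\|P_lD\|_F^2\le1$ to $\sum_l\operatorname{tr}C_l$. A report with label $l$ removes at least $2^{l-1}$ from this sum. This also shows that the loop terminates.

(iii) Let $S_l$ be the sum of all matrices ever added to $C_l$. It equals the current $C_l$ plus the terms $\lambda\boldsymbol w\boldsymbol w^\top$ subtracted so far. The eigenvalues of $C_l$ never exceed $2^l+1\le2^{l+1}$. By (i),

$$
S_l\preceq2^{l+1}(P_l+\Pi_{l+1}^k)=2^{l+1}\Pi_l^k .
$$

Split each $D_i$ along the layers present when it arrived. The triangle inequality then gives, for every $\boldsymbol e$,

$$
\|\boldsymbol e\|_{M_k}\le\sum_l\|\boldsymbol e\|_{S_l}\le\sum_l2^{(l+1)/2}\|\Pi_l^k\boldsymbol e\|.
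$$

Put $c_l=\max\{2^l/j,\,j/2^l\}^{1/2}$, so that $\sum_l1/c_l\le2/(1-2^{-1/2})<7$. By the Cauchy–Schwarz inequality,

$$
\|\boldsymbol e\|_{M_k}^2\le14\sum_lc_l2^l\|\Pi_l^k\boldsymbol e\|^2
\le14j\Big(\sum_{2^l\le j}(2^l/j)^{1/2}\|\boldsymbol e\|^2+\sum_{2^l>j}\beta_{jl}\|\Pi_l^k\boldsymbol e\|^2\Big).
$$

Since $14/(1-2^{-1/2})<48$, the claim follows. ∎

We can now state the algorithm. It performs one short run for each candidate spectrum and each string of guesses.

---

**Algorithm 1**

**Input.** A spectral constraint $\mathcal K$, a number $A>0$ and an integer $T\ge1$.

**Initialization.** Call the oracle at $0$. List all sequences $\sigma_1\ge\dots\ge\sigma_r>0$, with $r\le n$, that consist of integer multiples of $A/T$ and satisfy $\sum_j\sigma_j\le A$ and $\operatorname{diag}(\boldsymbol\sigma)\in\mathcal K$. Let

$$
\mathcal M=\Big\{\boldsymbol m\in\mathbb Z^{4T}:\ \sum_i\ln(1+|m_i|)\le9T\Big\}.
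$$

Perform Steps 1–4 for every listed $\boldsymbol\sigma$ and every $\boldsymbol m\in\mathcal M$.

**Step 1.** Set $\pi_j=\sqrt j\,\sigma_j/\sum_i\sqrt i\,\sigma_i$ and $\delta_{jl}=(T\pi_j\beta_{jl})^{-1/2}$. Set $U^1=V^1=0\in\mathbb R^{n\times r}$ and $k=1$. Start a left and a right copy of the layer procedure.

**Step 2.** Call the oracle at $X^k=U^k\operatorname{diag}(\boldsymbol\sigma)(V^k)^\top$. Let $D_k$ be the returned subgradient divided by $G$.

**Step 3.** Feed $D_k$ to the left copy. For each new report $(\boldsymbol w,l)$ and each $j\in[r]$ with $j<2^l$, read the next unused entry $m$ of $\boldsymbol m$. Call $(\boldsymbol w,l,j,m)$ a *measurement*. With $\bar Q_j^k=50B_j^{k-1}-M_k/j$, let $U^{k+1}$ solve

$$
\min_{\|U\|_{\rm op}\le1}\ J_k(U):=\sum_{j=1}^r\pi_j\|\boldsymbol u_j-\boldsymbol u_j^k\|_{\bar Q_j^k}^2+50\sum_{(\boldsymbol w,l,j,m)}\pi_j\beta_{jl}\big(\boldsymbol w^\top\boldsymbol u_j-\delta_{jl}m\big)^2. \tag{P$_k$}
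$$

Here $\boldsymbol u_j$ is the $j$th column of $U$, and the last sum is over the measurements of this step.

**Step 4.** Obtain $V^{k+1}$ in the same way from $V^k$, $D_k^\top$ and the right copy. If $k<T$, increase $k$ by one and return to Step 2.

**Output.** The queried matrix with the smallest loss over all runs.

---

## 3. Convergence analysis

We first check that every run is well defined, whatever its guesses are.

**Lemma 4.** *In every run, each side makes at most $2T$ measurements, each subproblem* (P$_k$) *is strongly convex, and each $X^k$ lies in $\mathcal K$. Algorithm 1 makes at most $e^{25T}$ oracle calls.*

*Proof.* A report with label $l$ causes fewer than $2^l$ measurements, so Lemma 3(ii) gives the first claim. By Lemma 3(iii) at time $k-1$,

$$
\bar Q_j^k\succeq2B_j^{k-1}-D_kD_k^\top/j\succeq I .
$$

Feasibility follows from Lemma 1(i).

The listed spectra correspond to distinct compositions of integers between $1$ and $T$, so there are fewer than $2^T$ of them. Since $\sum_{m\in\mathbb Z}(1+|m|)^{-2}<3$,

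$$
|\mathcal M|\le e^{18T}\sum_{\boldsymbol m\in\mathbb Z^{4T}}\prod_i(1+|m_i|)^{-2}\le e^{18T}3^{4T}\le e^{23T}.
$$

The number of calls is therefore at most $T2^Te^{23T}\le e^{25T}$. ∎

Fix a listed spectrum and a target $Z^*=U^*\operatorname{diag}(\boldsymbol\sigma)(V^*)^\top$, where $U^*$ and $V^*$ have orthonormal columns. We define the *truthful run* by supplying each entry $m$ at the moment it is read. On the left side, $m$ is $\boldsymbol w^\top\boldsymbol u_j^*/\delta_{jl}$ rounded toward zero. On the right side, $\boldsymbol v_j^*$ replaces $\boldsymbol u_j^*$. Unread entries are zero. The next lemma shows that Algorithm 1 performs this run.

**Lemma 5.** *The string of the truthful run belongs to $\mathcal M$.*

*Proof.* For a left measurement, put $x=(T\pi_j\,j/2^l)^{1/2}|\boldsymbol w^\top\boldsymbol u_j^*|$. Then $|m|\le(2^l/j)^{5/4}x$, and since $2^l/j>1$,

$$
\ln(1+|m|)\le\tfrac54\ln(2^l/j)+\ln(1+x)\le\tfrac54\ln(2^l/j)+\tfrac12+\tfrac12x^2 .
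$$

We sum the three terms over all left measurements.

Since $\sum_{j<2^l}\ln(2^l/j)\le2^l$, Lemma 3(ii) bounds the first sum by $5T/2$. The second sum is at most $T$. For fixed $j$ and $l$, Lemma 3(i) and Bessel's inequality give $\sum_{\boldsymbol w}(\boldsymbol w^\top\boldsymbol u_j^*)^2\le1$. The third sum is therefore at most

$$
\frac T2\sum_j\pi_j\sum_{l:\,2^l>j}\frac j{2^l}\le T .
$$

Thus the left side contributes at most $9T/2$, and so does the right side. ∎

In the truthful run, the gradients are on average nearly orthogonal to the errors in the singular vectors. The errors themselves need not become small.

**Lemma 6.** *In the truthful run, the errors $\boldsymbol e_j^k=\boldsymbol u_j^k-\boldsymbol u_j^*$ satisfy*

$$
\sum_{k=1}^T\sum_{j=1}^r\frac{\pi_j}j\|D_k^\top\boldsymbol e_j^k\|^2\le150 .
$$

*The same bound holds with $D_k(\boldsymbol v_j^k-\boldsymbol v_j^*)$ in place of $D_k^\top\boldsymbol e_j^k$.*

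*Proof.* Let $Q_j^k=50B_j^k-M_k/j$, which is positive definite by Lemma 3(iii). Define

$$
\Phi_k=\sum_j\pi_j\|\boldsymbol e_j^{k+1}\|_{Q_j^k}^2 ,
$$

so that $\Phi_0=50$ and $\Phi_T\ge0$.

By Lemma 3(i), $Q_j^k-\bar Q_j^k$ is the sum of $50\beta_{jl}\boldsymbol w\boldsymbol w^\top$ over the measurements of column $j$ in iteration $k$. The homogeneous quadratic part of $J_k$ is therefore $\sum_j\pi_j\|\boldsymbol u_j\|_{Q_j^k}^2$. The matrix $U^*$ is feasible for (P$_k$). Expanding $J_k$ at its constrained minimizer gives

$$
J_k(U^*)\ge J_k(U^{k+1})+\Phi_k\ge\Phi_k .
$$

On the other hand, $\bar Q_j^k=Q_j^{k-1}-D_kD_k^\top/j$. Each truthful measurement contributes at most $50\pi_j\beta_{jl}\delta_{jl}^2=50/T$ to $J_k(U^*)$. If iteration $k$ has $n_k$ left measurements, then

$$
\Phi_k\le J_k(U^*)\le\Phi_{k-1}-\sum_j\frac{\pi_j}j\|D_k^\top\boldsymbol e_j^k\|^2+\frac{50n_k}T .
$$

Sum over $k$ and use $\sum_kn_k\le2T$. The right side is treated identically. ∎

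We now obtain the global guarantee.

**Theorem 1.** *Algorithm 1 makes at most $e^{25T}$ oracle calls, all at points of $\mathcal K$. Its output $\hat X\in\mathcal K$ satisfies*

$$
\psi(\hat X)\le\psi(Z)+\frac{26\,GA}{\sqrt T}\qquad\text{for every }Z\in\mathcal K\cap\mathbb R^{n\times n}\text{ with }\rho(Z)\le A .
$$

*Proof.* Round the singular values of $Z$ down to multiples of $A/T$, and call the result $Z^*$. Then $Z^*\in\mathcal K$, $\rho(Z^*)\le A$, and

$$
\|Z-Z^*\|_F^2\le(A/T)\|Z\|_*\le A^2/T .
$$

Hence $\psi(Z^*)\le\psi(Z)+GA/\sqrt T$. If $Z^*=0$, we are done. Otherwise its spectrum is listed, and by Lemma 5 its truthful run is performed.

In that run, write

$$
\boldsymbol u_j^k(\boldsymbol v_j^k)^\top-\boldsymbol u_j^*(\boldsymbol v_j^*)^\top=\boldsymbol e_j^k(\boldsymbol v_j^k)^\top+\boldsymbol u_j^*(\boldsymbol v_j^k-\boldsymbol v_j^*)^\top .
$$

The vectors $\boldsymbol v_j^k$ and $\boldsymbol u_j^*$ have norm at most one. By convexity,

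$$
\psi(X^k)-\psi(Z^*)\le G\langle D_k,X^k-Z^*\rangle\le G\sum_j\sigma_j\Big(\|D_k^\top\boldsymbol e_j^k\|+\|D_k(\boldsymbol v_j^k-\boldsymbol v_j^*)\|\Big).
$$

Since $\sigma_j=\rho(Z^*)\pi_j/\sqrt j$ and $\sum_j\pi_j=1$, Jensen's inequality and Lemma 6 give

$$
\frac1T\sum_{k,j}\sigma_j\|D_k^\top\boldsymbol e_j^k\|\le A\Big(\frac1T\sum_{k,j}\frac{\pi_j}j\|D_k^\top\boldsymbol e_j^k\|^2\Big)^{1/2}\le A\sqrt{150/T}.
$$

The same bound holds for the right factors. As $2\sqrt{150}<25$, some iterate satisfies $\psi(X^k)\le\psi(Z^*)+25GA/\sqrt T$. ∎

**Remark 1.** Theorem 1 and Lemma 2 use $G$ only as a bound on subgradients at feasible points. They therefore apply to the loss $\frac12\|\mathcal A(X)-\boldsymbol y\|^2$ on $\mathcal B_p$ or $\mathcal R_r$, with $G=\|\mathcal A\|(\|\mathcal A\|R+\|\boldsymbol y\|)$. No isometry or incoherence condition on $\mathcal A$ is needed.

**Remark 2.** It suffices to solve (P$_k$) to objective accuracy $T^{-2}$. The inequality $\Phi_k\le J_k(U^*)$ then becomes
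$$\Phi_k\le\big(\sqrt{J_k(U^*)}+1/T\big)^2\le(1+1/T)J_k(U^*)+2/T,$$
which changes only the constant in Lemma 6. All labels satisfy $2^l\le2T$, so the Hessian of $J_k$ is polynomially bounded in $T$. Projected gradient descent, which here clips singular values at one, reaches this accuracy in $\operatorname{poly}(n,T)$ steps. The total work is thus $e^{O(T)}\operatorname{poly}(n)$ arithmetic operations, matrix decompositions, membership tests and oracle calls.

## 4. Optimality of the complexity bounds

### 4.1. Hard losses

We hide a random feasible matrix in a convex loss so that almost every oracle answer is independent of it. The construction needs one estimate for random projections.

**Lemma 7.** *Let $P$ be a uniformly random orthogonal projection of rank $j$ in $\mathbb R^N$. For every $N\times N$ contraction $Q$ and every $0\le z\le N/4$,*

$$
\ln\mathbb E\,e^{z\langle Q,P\rangle}\le2zj\|Q\|_*/N .
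$$

*Proof.* Let $Y$ be the positive part of $(Q+Q^\top)/2$. Then $\langle Q,P\rangle\le\langle Y,P\rangle$, $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le\|Q\|_*$.

Realize $P$ as the projection onto the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{N\times j}$. In the polar decomposition of $\Gamma$, the orthonormal factor is independent of $\Gamma^\top\Gamma$, whose mean is $NI$. Thus $\mathbb E[\Gamma\Gamma^\top\mid P]=NP$. By Jensen's inequality,

$$
\mathbb Ee^{z\langle Y,P\rangle}\le\mathbb Ee^{z\langle Y,\Gamma\Gamma^\top\rangle/N}=\det(I-2zY/N)^{-j/2}.
$$

Now use $-\ln(1-x)\le2x$ for $0\le x\le1/2$. ∎

The set $\mathcal K'$ of permitted outputs enters the lower bound only through the function

$$
\omega(s)=\sup_{X\in\mathcal K'}\sum_i\min\{\sigma_i(X),s\}.
$$

**Theorem 2.** *Let $\mathcal K\subseteq\mathcal K'$ be spectral constraints. Suppose that $\mathcal K$ contains a matrix whose nonzero singular values consist of finitely many blocks, block $l$ having $j_l$ copies of $\tau_l>0$. Put $A=\sum_lj_l^{3/2}\tau_l$, and assume that for every $l$*

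$$
\omega(s_l)\le\frac{j_l\tau_l}4,\qquad\text{where}\quad s_l=\frac{260\,\epsilon\sqrt{j_l}}{L_*A}. \tag{2}
$$

*Then*

$$
\mathcal N(\mathcal K,\mathcal K')\ge\tfrac23e^H-1,\qquad H=\frac{G^2A^2}{2048\,\epsilon^2}.
$$

*This bound holds in each dimension $n\ge(GA/\epsilon)^2$. In particular, $\ln\mathcal N(\mathcal K,\mathcal K')\ge H/2$ when $H\ge2$.*

*Proof.* **Parameters.** Put

$$
\theta=\frac{4\epsilon}A,\qquad\theta_l=\theta\sqrt{j_l},\qquad\zeta=\frac{G^2}{32\theta^3A}=\frac H\epsilon,\qquad N_l=\lceil4\zeta\theta_l\tau_l\rceil .
$$

Since $\zeta\theta^2=G^2/(128\epsilon)\ge L_*/128$,

$$
\frac{j_l}{2\zeta\theta_l}+\frac{\theta_l}{2L_*}\le\frac{65\theta_l}{L_*}=s_l . \tag{3}
$$

The given matrix lies in $\mathcal K'$, so $\omega(s_l)\ge j_l\min\{\tau_l,s_l\}$. Condition (2) then forces $s_l\le\tau_l/4$, and (3) gives $4\zeta\theta_l\tau_l\ge8j_l$. Hence $j_l\le N_l\le8\zeta\theta_l\tau_l$.

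Define the block diagonal matrices

$$
\Theta=\bigoplus_l\theta_lI_{N_l},\qquad Z=\bigoplus_l\tau_lP_l ,
$$

where the $P_l$ now denote independent uniformly random projections of rank $j_l$ in $\mathbb R^{N_l}$. Then

$$
Z\in\mathcal K,\qquad\langle\Theta,Z\rangle=\theta A=4\epsilon,\qquad\|\Theta\|_F^2\le8\zeta\theta^3A=G^2/4 .
$$

Also $\sum_lN_l\le\|\Theta\|_F^2/\theta^2\le(GA/\epsilon)^2$, so we may pad both matrices with zeros to size $n$.

**The losses.** Let $h(W)$ be the conditional value at risk [18] of $\langle W,Z\rangle$, that is,

$$
h(W)=\sup\big\{\mathbb E[\chi\langle W,Z\rangle]:\ 0\le\chi\le e^H,\ \mathbb E\chi=1\big\}.
$$

This is a finite convex function of $W$, and it satisfies

$$
\mathbb P\{\langle W,Z\rangle>h(W)\}\le e^{-H},\qquad h(W)\le\epsilon+\zeta^{-1}\ln\mathbb Ee^{\zeta\langle W,Z\rangle}. \tag{4}
$$

If the first bound failed, the normalized indicator of the event would be an admissible $\chi$ with value above $h(W)$. The second bound follows from Jensen's inequality, in the form $\zeta\,\mathbb E[\chi\langle W,Z\rangle]\le\ln\mathbb E[\chi e^{\zeta\langle W,Z\rangle}]$.

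Using the smoothing of [19], define

$$
\psi_0(X)=-\langle\Theta,X\rangle+\max_{\|W\|_F\le G/2}\Big\{\langle W,X\rangle-h(W)-\frac{\|W\|_F^2}{2L_*}\Big\}.
$$

Define $\psi_Z$ by the same formula with $\max\{h(W),\langle W,Z\rangle\}$ in place of $h(W)$. Both functions are convex and have $L_*$-Lipschitz gradients. In each case the gradient is the unique maximizer minus $\Theta$, so its norm is at most $G$.

Let $W(X)$ be the maximizer for $\psi_0$. If $\langle W(X),Z\rangle\le h(W(X))$, then $W(X)$ is also the maximizer for $\psi_Z$, with the same value. By (4), at each fixed $X$ the two functions therefore have the same value and gradient with probability at least $1-e^{-H}$.

**The gap.** At $X=Z$, the maximum in the definition of $\psi_Z$ is at most zero. Hence $\psi_Z(Z)\le-4\epsilon$. We claim that

$$
\psi_0(X)\ge-2\epsilon\qquad\text{for all }X\in\mathcal K' . \tag{5}
$$

Let $X_l$ be the $l$th diagonal block of $X$. Let $Q_l$ be the sum of $\boldsymbol a_i\boldsymbol b_i^\top$ over the singular vector pairs of $X_l$ with $\sigma_i(X_l)>s_l$, and let $r_l$ be its rank. Take $W=\bigoplus_l\theta_lQ_l$, which satisfies $\|W\|_F\le\|\Theta\|_F\le G/2$.

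Apply Lemma 7 to block $l$ with $z=\zeta\theta_l\tau_l\le N_l/4$. With (4), and then (3), this gives

$$
h(W)+\frac{\|W\|_F^2}{2L_*}\le\epsilon+\sum_l\theta_lr_l\Big(\frac{2\tau_lj_l}{N_l}+\frac{\theta_l}{2L_*}\Big)\le\epsilon+\sum_l\theta_lr_ls_l .
$$

Since $\operatorname{tr}X_l\le\|X_l\|_*$, we also have

$$
\langle\Theta-W,X\rangle\le\sum_l\theta_l\sum_{i:\,\sigma_i(X_l)\le s_l}\sigma_i(X_l).
$$

By Lemma 1(i), $\sigma_i(X_l)\le\sigma_i(X)$. Combining these bounds with (2),

$$
\psi_0(X)\ge-\epsilon-\sum_l\theta_l\,\omega(s_l)\ge-\epsilon-\theta A/4=-2\epsilon ,
$$

which proves (5).

**Conclusion.** Consider an algorithm that makes at most $q$ calls. Fix its random bits and run it on $\psi_0$. Its queries and its output form at most $q+1$ points that do not depend on $Z$. With probability at least $1-(q+1)e^{-H}$, the two losses have the same values and gradients at all these points.

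In that event the algorithm returns the same matrix on $\psi_Z$. That matrix either lies outside $\mathcal K'$ or, by (5), has error at least $2\epsilon$. Averaging over the random bits gives $(q+1)e^{-H}\ge2/3$. ∎

### 4.2. The optimal complexity

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** *Let $G>0$ and $0<L\le\infty$.*

(i) *For every spectral constraint with $0<\rho(\mathcal K)<\infty$ and all sufficiently small $\epsilon$,*

$$
\ln\mathcal N(\mathcal K)\asymp\big(G\rho(\mathcal K)/\epsilon\big)^2 .
$$

(ii) *For every $0<p<1$ there is $\kappa_p$ such that, whenever $\kappa\ge\kappa_p$,*

$$
\ln\mathcal N(\mathcal B_p)\asymp(GR/\epsilon)^2\max\{1,\kappa^{(3p-2)/(2-p)}\}.
$$

(iii) *For every $r\ge1$, whenever $\kappa\ge10^4$,*

$$
\ln\mathcal N(\mathcal R_r)\asymp(rGR/\epsilon)^2 .
$$

*The implied constants are absolute, except that the lower constant in* (ii) *may depend on $p$. Algorithm 1 attains all three upper bounds.*

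*Proof.* For the upper bounds, apply Theorem 1 with $T=\lceil(52GA/\epsilon)^2\rceil$, so that its error term is at most $\epsilon/2$. In (i), take $A=\rho(\mathcal K)$. In (ii), take the bound on $\rho(Z)$ from Lemma 2. In (iii), take $A=rR$, since $\rho(X)\le\sqrt r\|X\|_*\le rR$ on $\mathcal R_r$.

For the lower bounds we verify (2). The condition $H\ge2$ holds in (i) for small $\epsilon$. In (ii) and (iii) it holds once $\kappa\ge10^4$, because there $A\ge R$ and $(GR/\epsilon)^2\ge\kappa$.

(i) Every $X\in\mathcal K$ satisfies $\sigma_j(X)\le\frac32\rho(\mathcal K)j^{-3/2}$, because $\sum_{i\le j}\sqrt i\ge\frac23j^{3/2}$. This bound is summable, so $\omega(s)\to0$ as $s\to0$.

Choose $Y\in\mathcal K$ with $\rho(Y)\ge\rho(\mathcal K)/2$. For each $l\ge0$ with $\tau_l:=\sigma_{2^l}(Y)>0$, form a block from the indices in $(2^{l-1},2^l]$. Thus $j_0=1$ and $j_l=2^{l-1}$ for $l\ge1$. The resulting spectrum is dominated by that of $Y$, so it belongs to $\mathcal K$. Moreover,

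$$
\rho(Y)=\sum_l\sum_{2^l\le j<2^{l+1}}\sqrt j\,\sigma_j(Y)\le\sqrt2\sum_l2^{3l/2}\tau_l\le4A .
$$

Hence $A\ge\rho(\mathcal K)/8$. The blocks do not depend on $\epsilon$, and $\epsilon/L_*\to0$ as $\epsilon\to0$. So (2) holds for small $\epsilon$.

(ii) Rescale so that $R=1$. Use one block of $j$ copies of $\tau=j^{-1/p}$. Then $A=j^{3/2-1/p}$ and $s=260/(\kappa j\tau)$. Since $\min\{\sigma,s\}\le\sigma^ps^{1-p}$, we have $\omega(s)\le s^{1-p}$. As $j\tau=\tau^{1-p}$, condition (2) holds if

$$
j^{(2-p)/p}\le\kappa/c_p,\qquad c_p=260\cdot4^{1/(1-p)} .
$$

Let $\kappa_p=\max\{c_p,10^4\}$. Take $j=1$ if $p\le2/3$, and $j=\lfloor(\kappa/c_p)^{p/(2-p)}\rfloor$ otherwise. Then $A^2=j^{3-2/p}$ has the required order.

(iii) Use one block of $r$ copies of $R/\sqrt r$. Then $A=rR$ and $s=260R/(\kappa\sqrt r)$. If every matrix of $\mathcal K'$ has rank at most $r'$, then $\omega(s)\le r's$. Thus (2) holds whenever $r'\le r\kappa/1040$, and in particular for $r'=r$. ∎

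The transition at $p=2/3$ comes from the factor $j^{3-2/p}$. Below that value, the hardest instances hide a single rank-one matrix. Above it, they hide as many equal singular values as the accuracy can resolve.

Theorem 2 also shows how far the constraint must be relaxed before the problem becomes easy.

**Corollary 1.** *Let $\kappa\ge10^4$.*

(i) *Let $\mathcal K'$ consist of all matrices of rank at most $r'$. If $r\le r'\le r\kappa/1040$, then $\ln\mathcal N(\mathcal R_r,\mathcal K')\asymp(rGR/\epsilon)^2$. If $r'\ge10r\kappa$, then $\mathcal N(\mathcal R_r,\mathcal K')=O(rG^2R^2/\epsilon^2)$.*

(ii) *Let $\mathcal K'=\{X:\|X\|_p^p\le\lambda R^p\}$. If $1\le\lambda\le\frac14(\kappa/260)^{1-p}$, then $\ln\mathcal N(\mathcal B_p,\mathcal K')\ge(GR/\epsilon)^2/4096$. If $\lambda\ge(10\kappa)^{1-p}$, then $\mathcal N(\mathcal B_p,\mathcal K')=O(G^2R^2/\epsilon^2)$.*

*Proof.* The first claim of (i) was shown in the proof of Theorem 3(iii). For the first claim of (ii), apply Theorem 2 with $j=1$ and $\tau=R$, using $\omega(s)\le\lambda R^ps^{1-p}$.

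The polynomial bounds are classical (compare [8, 9]), and we recall Maurey's argument [20]. The feasible set lies in the nuclear norm ball of radius $\nu$, where $\nu=\sqrt rR$ in (i) and $\nu=R$ in (ii). The subgradient method finds an $\epsilon/3$-minimizer $\bar X=\sum_i\sigma_i\boldsymbol a_i\boldsymbol b_i^\top$ over that ball with $O(G^2\nu^2/\epsilon^2)$ calls.

Let $Y$ be the average of $b=\lceil9L_*\nu^2/\epsilon\rceil$ independent matrices, each equal to $\nu\boldsymbol a_i\boldsymbol b_i^\top$ with probability $\sigma_i/\nu$ and to zero with the remaining probability. Then $\operatorname{rank}Y\le b$ and $\|Y\|_p^p\le b^{1-p}\nu^p$, so $Y\in\mathcal K'$. Lemma 1(ii) gives $\mathbb E\psi(Y)\le\psi(\bar X)+\epsilon/3$. Since $\psi(Y)\ge\psi(\bar X)-2G\nu$, Markov's inequality shows that the best of $O(G\nu/\epsilon)$ samples has loss at most $\psi(\bar X)+2\epsilon/3$ with probability at least $2/3$. ∎

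Thus, in the worst case, allowing extra rank does not change the order of the exponent until the rank is within a constant factor of what convex relaxation already provides.

### 4.3. Explicitly given losses

The losses of Theorem 2 are available only through an oracle. We now show that the exponents survive when the loss is written out. Consider losses with rational data of the form

$$
\psi(X)=\langle C,X\rangle+\lambda_1\|(\mathcal A_1(X)-\boldsymbol y)_+\|^2+\lambda_2\big(\|\mathcal A_2(X)\|-\sqrt b\big)_+^2 , \tag{6}
$$

where $\mathcal A_1,\mathcal A_2$ are linear maps and $\lambda_1,\lambda_2,b\ge0$. These losses are convex and smooth. Let $G$ bound the gradient on $\mathcal B_p$, and put

$$
\mu=\frac{GR+LR^2}\epsilon,\qquad a_p=\max\Big\{2,\frac{2+p}{2-p}\Big\}.
$$

For $\mu\ge1$, Theorem 1, Lemma 2 and Remarks 1–2 solve (1) with work $\exp(O(\mu^{a_p}))$ times a polynomial in the input size.

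The *randomized exponential time hypothesis* implies that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ [21]. We also use the quasi-linear PCP theorem [22], combined with the standard degree reduction [23], in the following form. There are a constant $\xi>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $M\le m\,(\log m)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\xi M$ clauses of the output.

**Theorem 4.** *Fix a rational $p\in(0,1)$ and $\eta\in(0,1)$. Under the randomized exponential time hypothesis, no randomized algorithm solves* (1) *to accuracy $\epsilon$ for all losses* (6) *in time $\exp(O(\mu^{a_p-\eta}))$ times a polynomial in the input size.*

*Proof.* **Construction.** Take a formula with $M$ clauses produced by the map above. Set

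$$
(r,N)=\begin{cases}\big(1,\ \lceil\sqrt{3M}\rceil^2\big),&p\le2/3,\\[2pt] \big(\lceil(3M)^{p/(2+p)}\rceil,\ \lceil r^{1/p}\rceil^2\big),&p>2/3.\end{cases}
$$

Then $d=Nr$ satisfies $3M\le d=O(M)$. Add unused variables so that the variables are indexed by the entries of an $N\times r$ matrix.

Encode truth values by $\pm1$. Let $E\boldsymbol z\le\boldsymbol y$ be the system that requires $-1\le z_i\le1$ for all $i$, and requires the three literals of each clause to sum to at least $-1$. Bounded occurrence gives $\|E\|_{\rm op}=O(1)$.

For a matrix $X$ of size $n=N+r$, let $X^\sharp$ be its upper right $N\times r$ block. Let $X^\flat$ be $X$ with that block set to zero. Draw a uniformly random sign matrix $S\in\{\pm1\}^{N\times r}$, and put $\boldsymbol z(X)=2\sqrt N\,S\circ X^\sharp$, where $\circ$ is the entrywise product. For a large integer constant $\Lambda$, define

$$
F(X)=\Big(\frac{\|X^\flat\|_F}{\sqrt r}-\frac{\sqrt3}2\Big)_+^2+\frac{\|(E\boldsymbol z(X)-\boldsymbol y)_+\|^2}d,\qquad\psi(X)=-\frac{\operatorname{tr}X}r+\Lambda F(X).
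$$

Let $R^p=r$ and $\epsilon=1/(3\Lambda)$. We may take $L=O(1/r)$. Since $\nabla F(0)=0$, we may take $G=\sqrt n/r+LR$. Therefore

$$
\mu=O\big(\sqrt N\,r^{1/p-1}+r^{2/p-1}\big),
$$

and $\mu^{a_p}=O(M)$ in both cases.

**Satisfiable formulas.** Let $\boldsymbol a$ be a satisfying assignment and put $Y=S\circ\boldsymbol a/\sqrt N$. Its entries are independent and uniform on $\{\pm N^{-1/2}\}$, so $\mathbb E\|Y^\top Y-I\|_F^2=r(r-1)/N$. Replace the $r$ singular values of $Y$ by ones to obtain $\hat Y$. Then $\|\hat Y-Y\|_F\le\|Y^\top Y-I\|_F$. The matrix

$$
X=\frac12\begin{pmatrix}\hat Y\hat Y^\top&\hat Y\\ \hat Y^\top&I\end{pmatrix}
$$

is an orthogonal projection of rank $r$. It is feasible, with $\operatorname{tr}X=r$ and $\|X^\flat\|_F^2=3r/4$. Since $E\boldsymbol a\le\boldsymbol y$,

$$
\mathbb EF(X)\le\|E\|_{\rm op}^2\,\frac{\mathbb E\|\hat Y-Y\|_F^2}r\le\|E\|_{\rm op}^2\,\frac{r-1}N=o(1).
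$$

With probability $1-o(1)$, the optimal value is therefore at most $-1+\epsilon$.

**Unsatisfiable formulas.** Suppose that a feasible $X$ has $\psi(X)\le-1+1/\Lambda$. Write $F=F(X)$, $\boldsymbol z=\boldsymbol z(X)$ and $t=\|X\|_F/\sqrt r$. In this part, implied constants do not depend on $\Lambda$. We have

$$
t^2=\frac{\|X^\flat\|_F^2}r+\frac{\|\boldsymbol z\|^2}{4d},\qquad\frac{\|X^\flat\|_F}{\sqrt r}\le\frac{\sqrt3}2+\sqrt F,\qquad\frac{\|\boldsymbol z\|}{\sqrt d}\le1+\sqrt F , \tag{7}
$$

and hence $t\le1+2\sqrt F$. With $\alpha=2(1-p)/(2-p)\in(0,1)$, Hölder's inequality gives

$$
\operatorname{tr}X\le\|X\|_*\le\big(\|X\|_p^p\big)^{1/(2-p)}\|X\|_F^\alpha\le r\,t^\alpha .
$$

It follows that $\Lambda F\le2\sqrt F+1/\Lambda$, so $\sqrt F\le3/\Lambda$. It also follows that $t^\alpha\ge1-1/\Lambda$. By (7), $\|\boldsymbol z\|^2\ge d(1-O(1/\Lambda))$.

Clip the entries of $\boldsymbol z$ to $[-1,1]$ to obtain $\bar{\boldsymbol z}$, and let $\boldsymbol a$ be a nearest sign vector to $\bar{\boldsymbol z}$. Then $\|\boldsymbol z-\bar{\boldsymbol z}\|^2\le dF$, and

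$$
\|\boldsymbol a-\bar{\boldsymbol z}\|^2\le\sum_i(1-\bar z_i^2)=O(d/\Lambda).
$$

Thus $\|(E\boldsymbol a-\boldsymbol y)_+\|^2=O(M/\Lambda)$. Each violated clause contributes $4$ to this quantity. For a sufficiently large constant $\Lambda$, the assignment $\boldsymbol a$ violates fewer than $\xi M$ clauses. For an unsatisfiable input, every feasible point therefore has loss above $-1+3\epsilon$.

**Conclusion.** For a satisfiable input, an $\epsilon$-minimizer has loss at most $-1+2\epsilon$ with probability $1-o(1)$. Evaluating its loss to accuracy $\epsilon/3$ separates the two cases. The assumed algorithm would thus decide 3-SAT in time $\exp(O(M^{1-\eta/a_p}))\operatorname{poly}(m)=2^{o(m)}$. ∎

## 5. Summary

A convex loss can be minimized globally over a Schatten-$p$ quasi-norm ball, or under a rank constraint, at an oracle cost that does not depend on the size of the matrix. For every spectral constraint on which $\sum_j\sqrt j\,\sigma_j$ is bounded, the supremum of this sum determines the logarithm of the optimal cost up to absolute constants as $\epsilon\to0$. For the Schatten-$p$ ball and smooth losses, that logarithm has order $\epsilon^{-2}$ when $p\le2/3$ and order $\epsilon^{-(2+p)/(2-p)}$ when $p>2/3$. Under the randomized exponential time hypothesis, an explicit description of the loss does not lower these exponents.

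Algorithm 1 has large constants and is meant to identify the complexity, not to compete in practice with the local methods of [1, 2]. Two questions remain open. Our hard losses are not quadratic, so least squares may admit a smaller exponent. Our lower constant also degenerates as $p\to1$, and we have not determined its sharp dependence on $1-p$.

## References

[1] Q. An, J. Wang, Z. Niu, N. Zhang. Efficient computation of the non-convex quasi-norm ball projection with iterative reweighted approach. arXiv:2412.19541, 2024.

[2] X. Yang, J. Wang, H. Wang. Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis. *J. Mach. Learn. Res.* 23(101):1–31, 2022.

[3] Z. Lu. Iterative reweighted minimization methods for $\ell_p$ regularized unconstrained nonlinear programming. *Math. Program.* 147, 2014.

[4] J.-H. Won, K. Lange, J. Xu. A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564, 2022.

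[5] X. Yang, H. Wang, Y. Zhu, X. Wang. Minimization over the nonconvex sparsity constraint using a hybrid first-order method. arXiv:2104.04400, 2021.

[6] S. Bahmani, B. Raj. A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares. *Appl. Comput. Harmon. Anal.* 34, 2013.

[7] Z. Zhu, Q. Li, G. Tang, M. B. Wakin. Global optimality in low-rank matrix optimization. arXiv:1702.07945, 2017.

[8] M. Jaggi, M. Sulovský. A simple algorithm for nuclear norm regularized problems. *ICML*, 2010.

[9] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. *ICML*, 2011.

[10] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[11] P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

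[12] Y. Shi, X. Wu. Epsilon-net method for optimizations over separable states. *ICALP*, 2012.

[13] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[14] A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

[15] R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[16] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[17] C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. *SODA*, 2015.

[18] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.

[19] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

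[21] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[22] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[23] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
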